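\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{{\beta_\star}}
\newcommand{\aalg}{\alpha^{\mathrm{alg}}_{\mathrm{WR}}}
\newcommand{\aspec}{\alpha^{\mathrm{alg}}_{\mathrm{spec}}}
\newcommand{\ait}{\alpha^{\mathrm{IT}}_{\mathrm{WR}}}

\title{A Short Proof that the Noise Sensitivity Exponent\\ Controls Statistical-to-Computational Gaps}
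\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label noise can cost an efficient algorithm far more samples than it costs an optimal estimator. Defilippis, Krzakala, Loureiro and Maillard showed that, in an even single-index model with small signal-to-noise ratio $\lambda$, the message-passing threshold has order $\lambda^{-\bs}$, where $\bs$ is the noise sensitivity exponent of the activation. We give a half-page proof under the same hypotheses, starting from the same threshold formula. It yields the exact constant with relative error $O(\lambda)$. The inverse threshold is the squared norm of an orthogonal projection, so the tails of the activation can be discarded before any density is written down. What is left is one Gaussian integral. The same estimate gives their two companion theorems. The order $p^{\bs}$ for committee machines of width $p$ follows by conditioning, and the information-theoretic order $\lambda^{-1}$ is obtained without the replica-symmetric formula.
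\end{abstract}

\section{Introduction}

In a multi-index model, the label of a covariate $x\in\R^d$ is a noisy function of a few projections $w_1^\star\cdot x,\dots,w_p^\star\cdot x$, and the learner looks for the hidden directions $w_k^\star$. These models are a convenient place to compare statistical and computational limits, because both can often be located precisely when the number of samples is proportional to $d$ \citep{barbier,mm,troiani}. For an even link function, approximate message passing (AMP) starts to learn at a critical value of $n/d$ given by a one-dimensional integral.

\citet{dklm} found how this value grows with the noise. The rate is set by the first power of the activation that correlates with $z^2-1$, which they named the \emph{noise sensitivity exponent} (NSE). This is their main theorem (Theorem~3.2). They also showed that the order of the statistical threshold does not depend on the NSE (Theorem~3.3), and that the NSE sets the growth of the AMP threshold with the width of an even committee machine (Theorem~4.2).

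The obstacle in the proof is that the activation may grow polynomially. The natural power series in the signal-to-noise ratio then diverges, even for phase retrieval. The original argument uses a finite Taylor expansion inside a ratio of densities, and most of its length goes into integrating the remainder.

We avoid the remainder altogether. Conditional expectation is a contraction of $L^2$, so the event on which the activation is large can be removed at the outset, at a negligible cost. After that, a classical computation for Gaussian mixtures applies. The full proof of the main theorem is Appendix~\ref{app:alg}. Appendices~\ref{app:it} and~\ref{app:com} prove the two companion theorems. All three theorems keep their original numbers, and no lemma of \citet{dklm} is used.

\section{Setting, definitions, and related works}

\subsection{The two models}

The data $\cD=\{(x_i,y_i)\}_{i\le n}$ have independent covariates $x_i\sim\cN(0,I_d)$. The hidden vectors $w_k^\star\sim\cN(0,I_d/d)$ are independent and form the rows of $W^\star\in\R^{p\times d}$. We let $d\to\infty$ with $n/d\to\alpha$ before taking any other limit. Write $z_k=w_k^\star\cdot x$, and let $\xi\sim\cN(0,1)$ be independent noise. Labels follow one of two rules.
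\begin{itemize}
\item[$(i)$] The \emph{single-index model}, with $p=1$ and signal-to-noise ratio $\lambda>0$:
\begin{equation}\label{eq:sim}
Y=\sqrt\lambda\,\sigma(z_1)+\xi .
\end{equation}
\item[$(ii)$] The \emph{committee machine}, with noise variance $\Delta>0$:
\begin{equation}\label{eq:com}
Y=\frac1{\sqrt p}\sum_{k=1}^p\sigma(z_k)+\sqrt\Delta\,\xi .
\end{equation}
\end{itemize}
In formulas that do not involve $d$, the variables $z,z_1,\dots,z_p$ are independent standard Gaussians. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\phi$ for the standard Gaussian density, and $\He_k$ for the monic Hermite polynomials, so that $\|\He_k(z)\|_2^2=k!$.

\subsection{The exponent and the AMP threshold}

\begin{definition}[\citealp{dklm}]
Let $\sigma:\R\to\R$ be measurable and bounded in absolute value by a polynomial. Its NSE $\bs$ is the least integer $\beta\geq1$ with $\E[\sigma(z)^\beta(z^2-1)]\ne0$. We put $\mu_\star=\E[\sigma(z)^{\bs}(z^2-1)]$.
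\end{definition}

\emph{Throughout, $\sigma$ is even and polynomially bounded, and $\bs<\infty$.} By the binomial formula, adding a constant to $\sigma$ changes neither $\bs$ nor $\mu_\star$. It only shifts the labels, so we assume $\E\sigma(z)=0$.

\paragraph{The threshold formula ---}
As in \citet{dklm}, AMP means Bayes-optimal AMP with isotropic side information of vanishing strength, and its performance is that given by state evolution. Thus $\hat W^t(\hat W^t)^\top$ and $\hat W^t(W^\star)^\top$ have a common deterministic limit $q^t\in\R^{p\times p}$, the \emph{overlap}. It obeys a recursion determined by the law of $(\mathbf z,Y)$, where $\mathbf z=(z_1,\dots,z_p)$. The original proof and ours both start from the following known result.\footnote{\citet{troiani} justify state evolution under a regularity condition on the AMP denoiser (their Assumption~1). Our analysis of the resulting formula needs no regularity, and Theorem~\ref{thm:it} locates $\ait$ without Proposition~\ref{prop:amp}.}

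\begin{proposition}[{\citealp[Lemma~4.1 and Theorem~4.2]{troiani}}]\label{prop:amp}
Suppose that $\E[\mathbf z\mid Y]=0$. Let $G=\E[\mathbf z\mathbf z^\top-I_p\mid Y]$ and
\[
1/\aalg=\sup\big\{\|\E[GMG]\|_F:\ M\succeq0,\ \|M\|_F=1\big\}.
\]
As the side information vanishes, the overlap reached by AMP tends to zero if $\alpha<\aalg$, and stays bounded away from zero if $\alpha>\aalg$.
\end{proposition}

For $p=1$ the formula goes back to \citet{mm} and \citet{barbier}. In both of our models, the law of $(\mathbf z,Y)$ is unchanged when the coordinates of $\mathbf z$ are permuted or change sign. Hence $\E[\mathbf z\mid Y]=0$ and $G=\E[z_1^2-1\mid Y]\,I_p$, which gives
\begin{equation}\label{eq:thr}
1/\aalg=\big\|\E[z_1^2-1\mid Y]\big\|_2^2 .
\end{equation}

\subsection{Further related works}\label{sec:related}

The closest technique is the comparison of Gaussian mixtures through their moments. \citet[Lemma~9 of the arXiv version]{wuyang} bound a $\chi^2$-divergence by a series of squared moment differences, after bounding the denominator with Jensen's inequality. Our eq.~\eqref{eq:series} is their computation, written with the two-copy identity familiar from \citet{ingster}. \citet[Theorem~2.5]{cnw} obtain the exact large-noise limit of this divergence for sub-Gaussian mixing laws. Neither result covers the present setting. For $\sigma(z)=z^2$, the variable $\sigma(z)$ is not sub-Gaussian, and $m_k=\E[\sigma(z)^k(z^2-1)]\ge k!$ for $k\geq 1$, so the series $\sum_k\lambda^km_k^2/k!$ diverges for every $\lambda>0$. \citet{dklm} also separate small and large values of $\sigma$, but they do so within the Taylor remainder. Our simplification comes from cutting off the variable being projected instead.

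Our lower bounds on \eqref{eq:thr} test against a polynomial of the label. Transforming labels is the idea behind the generative exponent \citep{damian}, and powers of the label were used by \citet{lee}.

The statistical bounds use standard methods. The second moment in Appendix~\ref{app:it} is that of \citet{mm}. Its Hermite expansion is used by \citet{damian}, who also analyse an exhaustive-search estimator. For truncated second moments and their use against recovery, see \citet{banks}.

\section{The gap in even single-index models at high noise}

\begin{definition}[Weak recovery]
An estimator $\hat w(\cD)$ achieves \emph{weak recovery} if, for some $\varepsilon>0$ and with probability tending to one, $\hat w\neq0$ and $|\hat w\cdot w^\star|\ge\varepsilon\|\hat w\|\|w^\star\|$. We let $\ait$ be the infimum of the ratios $\alpha$ at which such an estimator exists.
\end{definition}

\paragraph{Computational weak recovery ---}
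The main theorem is the following. The original proof gives the same constant, with $o(1)$ in place of $O(\lambda)$.

\begin{theorem}\label{thm:alg}
In model \eqref{eq:sim}, the weak recovery threshold of AMP satisfies, as $\lambda\to0$,
\[
\aalg=\frac{\bs!}{\mu_\star^2}\,\lambda^{-\bs}\,\big(1+O(\lambda)\big).
\]
In particular, $\aalg=\Theta(\lambda^{-\bs})$.
\end{theorem}

\paragraph{Information-theoretic weak recovery ---}
Since samples can be discarded, weak recovery is possible at every $\alpha>\ait$.

\begin{theorem}\label{thm:it}
In model \eqref{eq:sim}, $\ait=\Theta(\lambda^{-1})$ as $\lambda\to0$. Hence $\aalg-\ait=\Theta(\lambda^{-\bs})$ whenever $\bs>1$.
\end{theorem}

\section{Specialization in wide committee machines}

\begin{definition}[Weak recovery and specialization]
Let $R\in\R^{p\times p}$ be the matrix of cosines between the rows of $\hat W(\cD)$ and those of $W^\star$, with cosine $0$ for a zero row. The estimator achieves \emph{weak recovery} if $\|R\mathbf v\|\ge\varepsilon$ with probability tending to one, for some unit vector $\mathbf v$ and some $\varepsilon>0$. It is \emph{specialized} if $\mathbf v$ can be chosen orthogonal to $(1,\dots,1)$. We write $\aspec$ for the threshold at which AMP specializes.
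\end{definition}

\begin{theorem}\label{thm:com}
In model \eqref{eq:com}, $\aalg=\aspec=\Theta(p^{\bs})$ as $p\to\infty$.
\end{theorem}

The exact constant is not needed for this statement. It is computed in Remark~\ref{rem:const}.

\section{Outline of the proofs}

\subsection{Single-index models}

\textbf{Theorem~\ref{thm:alg} --}
By \eqref{eq:thr}, we need the norm of the projection of $z^2-1$ onto functions of $Y$. Pairing with $\He_{\bs}(Y)$ bounds it from below. For the upper bound, we replace $z^2-1$ by zero on the event $\lambda\sigma(z)^2>1$. This moves the projection by less than any power of $\lambda$. The moment series of the truncated variable converges, and its term of order $\bs$ dominates. These steps replace the Taylor expansion, the dominated convergence argument and the three remainder estimates of \citet[Appendix~A]{dklm}.

\medskip\noindent
\textbf{Theorem~\ref{thm:it} --}
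For large $\alpha\lambda$, we maximize a bounded correlation over a net of the sphere. For small $\alpha\lambda$, the estimate behind Theorem~\ref{thm:alg} controls a second moment, which shows that a posterior sample is nearly orthogonal to the signal. The original proof rests on the replica-symmetric formula of \citet{barbier} and on a fourth-derivative bound from \citet{dklm2}. Neither is needed here.

\subsection{Committee machines}

\textbf{Theorem~\ref{thm:com} --}
Revealing $z_2,\dots,z_p$ can only increase the norm in \eqref{eq:thr}, and it leaves a single-index model with $\lambda=1/(p\Delta)$. Pairing with $Y^{\bs}$ gives a lower bound of the same order. No second expansion and no central limit theorem is required.

\section{Conclusion}

The NSE appears because $\bs$ is the lowest degree at which a polynomial of the label correlates with $z^2-1$. Lemma~\ref{lem} shows that, at high noise, no other function of the label does better to leading order.

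\paragraph{Limitations.}
As in the original work, the computational statements concern AMP and rely on its known threshold formula. We do not address Result~4.3 of \citet{dklm} on general activations, which they derive non-rigorously and do not state as a theorem.

\paragraph{Perspectives.}
Lemma~\ref{lem} requires only finite moments of the signal, and allows any Hermite polynomial in place of $z^2-1$. It may therefore be useful for the extension to higher generative exponents that \citet{dklm} propose.

\appendix

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

By \eqref{eq:thr}, the theorem is the case $X=\sigma(z)$, $g=z^2-1$, $b=\bs$ of the following lemma.

\begin{lemma}\label{lem}
Let $X$ and $g$ be random variables with finite moments of all orders, and let $b\ge1$. Assume that $\E[gX^k]=0$ for $0\le k<b$, and put $\mu=\E[gX^b]$. Let $Y=\sqrt\lambda X+\xi$, where $\xi\sim\cN(0,1)$ is independent of $(X,g)$. Then, for $0<\lambda\le1$,
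\[
\big\|\E[g\mid Y]\big\|_2^2=\frac{\mu^2}{b!}\,\lambda^b+O\big(\|g\|_4^2\,\lambda^{b+1}\big).
\]
The implied constant depends only on $b$ and on an upper bound for $\E X^{8b+8}$.
\end{lemma}

\begin{proof}
Rescale so that $\|g\|_4=1$. Shifting $X$ affects neither the hypothesis, nor $\mu$, nor $\E[g\mid Y]$. So assume $\E X=0$, and let $v=\E X^2$.

\emph{Lower bound.} Let $P$ be a monic polynomial of degree $b$. Expanding $P(Y)$ in powers of $X$ gives $\E[gP(Y)]=\lambda^{b/2}\mu$. By Cauchy--Schwarz,
\begin{equation}\label{eq:test}
\big\|\E[g\mid Y]\big\|_2^2\ \ge\ \frac{\mu^2\lambda^b}{\E P(Y)^2}.
\end{equation}
Take $P=\He_b$. The denominator is a polynomial in $\sqrt\lambda$, and it is even by the symmetry $\xi\mapsto-\xi$. It therefore equals $b!+O(\lambda)$.

\emph{Upper bound.} Let $f=g\,\one\{\lambda X^2\le1\}$. By H\"older's and Markov's inequalities,
\begin{equation}\label{eq:cut}
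\|g-f\|_2\le\PP(\lambda X^2>1)^{1/4}\le\lambda^{b+1}\big(\E X^{8b+8}\big)^{1/4}.
\end{equation}
Conditional expectation contracts $L^2$, and $f,g$ have $L^2$ norm at most one. Replacing $g$ by $f$ thus changes $\|\E[g\mid Y]\|_2^2$ by at most $2\|g-f\|_2=O(\lambda^{b+1})$.

Put $K(y)=e^{\sqrt\lambda Xy-\lambda X^2/2}$ and $Z(y)=\E K(y)$. Then $Y$ has density $\phi Z$, and $\E[f\mid Y=y]=\E[fK(y)]/Z(y)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
Z(y)\ge e^{-\lambda v/2}.
\end{equation}
Let primes denote an independent copy of $(X,f)$. Since $\int KK'\phi=e^{\lambda XX'}$,
\begin{equation}\label{eq:series}
\big\|\E[f\mid Y]\big\|_2^2=\int\frac{(\E[fK(y)])^2}{Z(y)}\,\phi(y)\,dy
\le e^{\lambda v/2}\,\E\big[ff'e^{\lambda XX'}\big]
=e^{\lambda v/2}\sum_{k\ge0}\frac{\lambda^k}{k!}\big(\E[fX^k]\big)^2 .
\end{equation}
Fubini's theorem applies because $|\lambda XX'|\le1$ wherever $ff'\ne0$.

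For $k\le b$, eq.~\eqref{eq:cut} and Cauchy--Schwarz give $\E[fX^k]=\E[gX^k]+O(\lambda^{b+1})$. For $k>b$, the cutoff gives
\[
\lambda^k\big(\E[fX^k]\big)^2\le\lambda^{b+1}\big(\E|gX^{b+1}|\big)^2\le\lambda^{b+1}\,\E X^{2b+2}.
\]
So the series in \eqref{eq:series} equals $\mu^2\lambda^b/b!+O(\lambda^{b+1})$, and its prefactor is $1+O(\lambda)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:it}}\label{app:it}

Write $w^\star=ru$ with $r=\|w^\star\|$. The direction $u$ is uniform on the sphere and independent of $r$, and $r\to1$ in probability. We use two textbook facts about the orthonormal polynomials $h_k=\He_k/\sqrt{k!}$ \citep[Chapter~11]{odonnell}. If $z,z'$ are jointly Gaussian and standard with correlation $\rho$, then $\E[h_j(z)h_k(z')]=\rho^k\one\{j=k\}$. By hypercontractivity, $\|h_k(z)\|_4^2\le3^k$.

\subsection{Recovery when $\alpha\lambda$ is large}

Since $\bs<\infty$, we have $a:=\E|\sigma(z)|>0$. Let $\psi=\operatorname{sign}\sigma-\E\operatorname{sign}\sigma(z)$, so that $|\psi|\le2$. Let $F(\rho)=\E[\sigma(z)\psi(z')]$, where $z,z'$ have correlation $\rho$. This is a power series with absolutely summable coefficients, so it is continuous on $[-1,1]$. Also $F(0)=0$ and $F(1)=a$. Fix $\eta\in(0,1/2)$ such that $F\le a/8$ on $[-\eta,\eta]$ and $F\ge7a/8$ on $[1-\eta,1]$.

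Take an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. Let $\hat w$ maximize over this net the statistic
\[
T(\theta)=\sqrt{\frac e\lambda}\;\frac1n\sum_{i=1}^n\sin(y_i)\,\psi(\theta\cdot x_i).
\]
We have $\E\sin(t+\xi)=e^{-1/2}\sin t$. Hence, for all unit $\theta$,
\[
\big|\E[T(\theta)\mid w^\star]-F(\theta\cdot u)\big|
\le2\,\E\Big|\frac{\sin(\sqrt\lambda\,\sigma(rz))}{\sqrt\lambda}-\sigma(z)\Big|
\le2\,\E|\sigma(rz)-\sigma(z)|+\frac\lambda3\,\E|\sigma(z)|^3 .
\]
The first term on the right vanishes as $r\to1$, because dilation is continuous in $L^1$ on bounded intervals and the polynomial bound controls the tails. For small $\lambda$, the right side is thus at most $a/8$ with probability tending to one.

By Hoeffding's inequality, $T$ is within $a/8$ of its conditional mean on the whole net, except with probability $2(3/\eta)^d\exp(-a^2\lambda n/(512e))$. This tends to zero if $\alpha\lambda>512e\,a^{-2}\log(3/\eta)$.

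On these events, $T\ge5a/8$ at the net point nearest to $u$, while $T(\theta)\le3a/8$ at every net point with $|\theta\cdot u|\le\eta$. Hence $|\hat w\cdot u|>\eta$, and $\ait=O(1/\lambda)$.

\subsection{Impossibility when $\alpha\lambda$ is small}

Let $\lambda\le1$. Condition on $r\in[1/2,2]$ and reveal it to the estimator. After a known shift, the labels are $y_i=\sqrt\lambda\,s(u\cdot x_i)+\xi_i$, where $s(z)=\sigma(rz)-\E\sigma(rz)$. Define $Y$, $v$ and $Z$ as in Appendix~\ref{app:alg}, with $X=s(z)$. The moments of $X$ are bounded uniformly in $r$. All estimates below are therefore uniform in $r$, and the constants $C_j$ depend only on $\sigma$.

Let $\QQ$ be the law under which all covariates and labels are independent, with their true marginals. Given $u$, the data have density
\[
L_u=\prod_{i=1}^n\ell(u\cdot x_i,y_i),\qquad \ell(z,y)=\frac{e^{\sqrt\lambda s(z)y-\lambda s(z)^2/2}}{Z(y)},
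\]
with respect to $\QQ$. For unit vectors $u,u'$, write $\rho=u\cdot u'$.

\paragraph{Small overlaps ---}
The function $\ell(\cdot,y)$ is bounded and even, and its $k$-th Hermite coefficient is $\E[h_k(z)\mid Y=y]$. Lemma~\ref{lem} with $b=1$ gives $\|\E[h_k(z)\mid Y]\|_2^2\le C_1\lambda3^k$ for $k\ge1$. So, for $|\rho|\le1/6$,
\begin{equation}\label{eq:small}
\E_\QQ[L_uL_{u'}]=\Big(1+\sum_{k=2,4,\dots}\rho^k\,\big\|\E[h_k(z)\mid Y]\big\|_2^2\Big)^n\le e^{18C_1\lambda n\rho^2}.
\end{equation}

\paragraph{Large overlaps ---}
By \eqref{eq:jensen}, $\log\ell(z,Y)\le\sqrt\lambda X\xi+\lambda(X^2+v)/2$. The right side has mean $\lambda v$ and bounded variance. By Chebyshev's inequality, the true direction satisfies $L_u\le e^{(v+1)\lambda n}$ with probability $1-o(1)$.

Put $\tilde L_u=L_u\one\{L_u\le e^{(v+1)\lambda n}\}$. Then $\E_\QQ[\tilde L_uL_{u'}]\le e^{(v+1)\lambda n}$, which is at most $e^{36(v+1)\lambda n\rho^2}$ when $|\rho|>1/6$. Together with \eqref{eq:small}, this gives
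\begin{equation}\label{eq:all}
\E_\QQ[\tilde L_uL_{u'}]\le e^{C_2\lambda n\rho^2}\qquad\text{for all }u,u'.
\end{equation}

\paragraph{The posterior overlap ---}
Let $\pi$ be the uniform law on the sphere, fix $\varepsilon>0$, and set
\[
L=\int L_u\,\pi(du),\qquad A=\iint_{|\rho|>\varepsilon}\tilde L_uL_{u'}\,\pi(du)\,\pi(du')\le L^2 .
\]
Under $\pi\otimes\pi$, the density of $\rho$ is at most $\sqrt d\,e^{-(d-3)\rho^2/2}$. Suppose $C_2\lambda\alpha<1/2$. Then \eqref{eq:all} gives $\E_\QQ A\to0$.

Now let $u$ be the true direction and $u'$ a posterior sample. The triple $(u,u',\cD)$ has density $L_uL_{u'}/L$ with respect to $\pi\otimes\pi\otimes\QQ$. Since $A/L\le\sqrt A$,
\[
\PP(|u\cdot u'|>\varepsilon)\le o(1)+\E_\QQ[A/L]\le o(1)+(\E_\QQ A)^{1/2}\longrightarrow0 .
\]
As $\varepsilon$ is arbitrary, $\E(u\cdot u')^2\to0$. Finally, let $M=\E[uu^\top\mid\cD]$. Any estimator $\hat u$ of norm at most one satisfies
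\[
\E(\hat u\cdot u)^2=\E[\hat u^\top M\hat u]\le\big(\E\|M\|_F^2\big)^{1/2}=\big(\E(u\cdot u')^2\big)^{1/2}\longrightarrow0 .
\]
Since $\PP(r\in[1/2,2])\to1$, weak recovery is impossible. Thus $\ait\ge1/(2C_2\lambda)$. The statement about the gap follows from Theorem~\ref{thm:alg}. \qed

\section{Proof of Theorem~\ref{thm:com}}\label{app:com}

Let $g=z_1^2-1$, $\lambda=1/(p\Delta)$ and $Y_1=\sqrt\lambda\,\sigma(z_1)+\xi$. The label $Y$ is a function of $Y_1$ and $(z_2,\dots,z_p)$, and the latter vector is independent of $(g,Y_1)$. Hence
\begin{equation}\label{eq:tower}
\E[g\mid Y]=\E\big[\,\E[g\mid Y_1]\,\big|\,Y\big].
\end{equation}
By Lemma~\ref{lem}, $\|\E[g\mid Y]\|_2^2\le\|\E[g\mid Y_1]\|_2^2=O(p^{-\bs})$.

Conversely, $Y-p^{-1/2}\sigma(z_1)$ is independent of $z_1$, so $\E[gY^{\bs}]=p^{-\bs/2}\mu_\star$. As in \eqref{eq:test},
\[
\big\|\E[g\mid Y]\big\|_2^2\ge\frac{\mu_\star^2\,p^{-\bs}}{\E Y^{2\bs}} .
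\]
The denominator is bounded in $p$. Indeed, since $\sigma$ is centered, a term in the expansion of $\E(\sum_k\sigma(z_k))^{2\bs}$ vanishes unless each of its indices is repeated, and only $O(p^{\bs})$ terms remain. By \eqref{eq:thr}, $\aalg=\Theta(p^{\bs})$.

It remains to compare the two thresholds. The model and the side information are invariant under signed permutations of the $p$ units. So $q^t$ commutes with every signed permutation matrix, which forces $q^t=m_tI_p$ for a scalar $m_t$. If $m_t>0$, the matrix of cosines tends to $\sqrt{m_t}\,I_p$, and every direction $\mathbf v$ is recovered. Hence $\aspec=\aalg$ for $p\ge2$. \qed

\begin{remark}[The constant]\label{rem:const}
With $v=\E\sigma(z)^2$, one has more precisely
\begin{equation}\label{eq:const}
\lim_{p\to\infty}\frac{p^{\bs}}{\aalg}=\frac{\mu_\star^2}{\bs!\,(v+\Delta)^{\bs}} .
\end{equation}
For $v=1$, Appendix~D of \citet{dklm} displays $\sqrt{1+\Delta}$ in place of $(1+\Delta)^{\bs}$. This does not affect their theorem.

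To prove \eqref{eq:const}, expand the square and use Lemma~\ref{lem} to get
\[
\Big\|\lambda^{-\bs/2}\,\E[g\mid Y_1]-\frac{\mu_\star}{\bs!}\He_{\bs}(Y_1)\Big\|_2^2=O(\lambda).
\]
Also $\He_{\bs}(Y_1)\to\He_{\bs}(\xi)$ in $L^2$. By \eqref{eq:tower},
\[
(p\Delta)^{\bs}/\aalg=(\mu_\star/\bs!)^2\,\big\|\E[\He_{\bs}(\xi)\mid Y]\big\|_2^2+o(1).
\]
Write $Y=S_p+\sqrt\Delta\,\xi$, where $S_p$ converges in law to $S\sim\cN(0,v)$. Put $Y_\infty=S+\sqrt\Delta\,\xi$, with $S$ independent of $\xi$. For bounded continuous $f$, Bayes' formula shows that the density of $Y$ and the bounded function $\E[f(\xi)\mid Y=y]$ converge pointwise to their counterparts for $Y_\infty$. Scheff\'e's lemma then gives $\|\E[f(\xi)\mid Y]\|_2\to\|\E[f(\xi)\mid Y_\infty]\|_2$. By contraction and density in $L^2$, this extends to $f=\He_{\bs}$. Finally, $\xi$ and $Y_\infty$ are jointly Gaussian with squared correlation $\Delta/(v+\Delta)$. The squared limit is therefore $\bs!\,(\Delta/(v+\Delta))^{\bs}$, which gives \eqref{eq:const}.
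\end{remark}

\end{document}
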